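\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\obj}{\tilde{\Phi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Model-free Feedback Optimization over Networks:\\ Accelerated Convergence with a Logarithmic Queue for Smooth Strongly Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed model-free online feedback optimization (OFO), agents track a global objective value by storing and exchanging a queue of past data. The known guarantee for this architecture has an error floor, and lowering it requires a queue that grows with the accuracy and the mixing time of the network. We develop a controller that converges exactly for every queue length $\tau\ge31$. We assume a smooth, strongly convex global objective with known constants, exact steady-state measurements, and $N$ indexed, synchronous agents on a fixed connected graph. The controller reaches accuracy $\epsilon$ in $O(N\sqrt{\kappa}\,(1+\tau^{-1}\log N)\log(1/\epsilon))$ rounds, where $\kappa$ is the condition number. A logarithmic queue thus gives the accelerated centralized rate on every such graph. Each queue entry has $O(\log(\kappa N))$ bits, interval constraints hold in every round, and the local objectives need no regularity. We also prove that, on a path, the factor $N(1+\tau^{-1}\log N)$ is optimal among deterministic controllers that act on global values delivered by a continuous tracking protocol with a fixed sampling schedule.
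\end{abstract}

\section{Introduction}
Power grids, traffic systems, and other large infrastructures must be kept at efficient operating points although their models and disturbances are poorly known. Online feedback optimization (OFO) addresses this task by running an optimization algorithm as a controller, with measurements in place of model evaluations \cite{Hauswirth}. Model-free variants \cite{He} also dispense with input-output sensitivities and estimate gradients from objective values \cite{NS,Zhang}.

On a network, each agent observes only its share of the objective. Tang, Ren, and Li \cite{Tang} let each of the $N$ agents maintain a table with one column per agent, and they obtain sublinear rates. Later works consider diminishing step sizes \cite{Zheng} and coupled constraints \cite{Duan}. Wang, He, Belgioioso, Bolognani, and D\"orfler \cite{Wang} replace the table by a queue of $\tau$ values that undergo average consensus. Their main theorem gives linear convergence to a neighborhood of the optimum for strongly convex objectives. To certify a squared error $\epsilon$, it needs at least order $1/\epsilon$ iterations, and $\tau$ is taken of order $\log(1/\epsilon)$ divided by the spectral gap. On a path, the inverse gap is of order $N^2$. More recent schemes reach a neighborhood of the optimum in aggregative problems \cite{Mehrnoosh} or bound the dynamic regret for decoupled plants \cite{Jiang}.

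A single decision maker can be much faster. Accelerated zeroth-order methods need $O(N\sqrt\kappa\log(1/\epsilon))$ evaluations, where $\kappa$ is the condition number \cite{NS,Wu}. It is routine to transfer this rate to a network by pipelining sums along a spanning tree \cite{Peleg}, with one scalar per link and round. However, all agents measure simultaneously, so those near the root must hold each measurement until the matching data arrive from the leaves. On a tree of depth $D$, this takes buffers of length of order $D$, which can be as large as the table. This raises the question of how much storage fast and exact convergence requires.

In this paper, we improve the main theorem of \cite{Wang} by means of a new queue protocol. We consider indexed, synchronous agents on a fixed connected graph and a smooth, strongly convex global objective with known constants. With exact measurements, a queue of $O(\log(2D))$ entries gives exact convergence at the accelerated centralized rate, and a queue of constant length loses only a factor $O(\log(2D))$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}). The size of an entry does not depend on the accuracy. We then show that the logarithm is inherent to tracking. On a path, every deterministic continuous protocol that delivers the global value of each round needs $\Omega(\log N)$ real registers at some agent. For a finite-precision version of this task, every deterministic protocol needs $\Omega(\log^2N)$ bits (Theorem~\ref{thm:lower}). Our protocol attains both orders.

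To our knowledge, the protocol and the lower bounds are new, but several ingredients are not. The local iteration is an accelerated method \cite{Nesterov,AT} with finite differences, as in \cite{Wu}. Modular encoding goes back to \cite{KM} and is used for decentralized optimization in \cite{Lu}, and shrinking quantizers appear in \cite{TL}. The protocol realizes a binary adder tree with signals of two speeds, a device familiar from the firing squad problem \cite{Minsky}. The lower bound applies a cut-and-paste argument \cite{KN} at geometrically growing time scales, in the spirit of \cite{FS}. A similar logarithm occurs in layouts of binary trees \cite{BK}, and memory limits for other network tasks are studied in \cite{BenBasat}.

\section{Problem Formulation and Preliminaries}
The agents $1,\dots,N$, with $N\ge2$, are the vertices of a graph $\mathcal G$, and $\mathcal N_i$ is the set of neighbors of agent $i$. We write $w(i)$ for the $i$-th entry of a vector $w$ and $\mathbf e_i$ for the $i$-th unit vector.

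\subsection{Problem Formulation}
Following \cite{Wang}, the plant is an unknown steady-state map $y=h(u,d)$ with input $u\in\R^N$, output $y\in\R^N$, and a constant unknown disturbance $d$. Agent $i$ has the reduced objective $\obj_i(u)=\Phi_i(u(i),y(i))$, and the agents seek the solution $u^*$ of
\begin{equation}\label{eq:problem}
\min_{u\in\U}\ \obj(u)\triangleq\frac1N\sum_{i=1}^N\obj_i(u),\qquad \U=\prod_{i=1}^N\U_i .
\end{equation}
In round $t$, agent $i$ applies $u_t(i)$, obtains one measurement $\varphi_t(i)$ of its local objective, and exchanges one message with its neighbors. A round thus corresponds to one iteration of \cite{Wang}. The average measurement error is $\nu_t=\frac1N\mathbf 1^\top\varphi_t-\obj(u_t)$. The setting of \cite{Wang} has exact measurements, so that $\nu_t=0$.

\begin{assumption}\label{as:obj}
Each $\U_i$ is a closed interval, possibly unbounded, of length at least $2\bar\delta$, where $\bar\delta\in(0,\infty]$. The global objective $\obj$ is $L_1$-smooth and $m$-strongly convex on $\U$. We set $\kappa=L_1/m$.
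\end{assumption}

\begin{assumption}\label{as:graph}
The graph $\mathcal G$ is fixed, undirected, and connected. Rounds are synchronous, links are reliable, and every agent knows $N$ and its own index.
\end{assumption}

\begin{assumption}\label{as:init}
The agents start from $u_0\in\U$. They know $m$, $L_1$, $\bar\delta$, and a number $R>0$ such that $\norm{\nabla\obj(u_0)}\le L_1R$ and
\[
\obj(u_0)-\obj(u^*)+\tfrac m2\norm{u_0-u^*}^2\le mR^2 .
\]
\end{assumption}

By strong convexity, any $R\ge\norm{\nabla\obj(u_0)}/m$ is admissible. For an $L_0$-Lipschitz objective, one can take $R=L_0/m$. In \cite[Thm.~1]{Wang}, every local objective is Lipschitz, smooth, and strongly convex with $m>1$. We impose nothing on the individual $\obj_i$. Removing the Lipschitz condition matters for $\U=\R^N$, where it is incompatible with strong convexity.

\subsection{Gradient Estimation}
Let $w\in\U$ and $0<\delta\le\bar\delta$. For each $i$, some sign $\sigma\in\{\pm1\}$ satisfies $w+\sigma\delta\mathbf e_i\in\U$, and agent $i$ can find it locally. Smoothness gives
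\begin{equation}\label{eq:fd}
\Big|\frac{\obj(w+\sigma\delta\mathbf e_i)-\obj(w)}{\sigma\delta}-\partial_i\obj(w)\Big|\le\frac{L_1\delta}{2}.
\end{equation}
One gradient estimate therefore takes $N+1$ network-wide sums. Computing them one after another costs order $ND$ rounds on a tree of depth $D$. We need to overlap these computations without storing many of them at any one agent.

\section{Design of the Distributed Model-free OFO Controller}

\subsection{Tracking the Global Objective}\label{sec:protocol}
The protocol adds elements of an abelian group, which will be $\Z/M\Z$ or $\R$. Its parameter is a sampling period $P\in\{1,2,4,\dots\}$. In each round $t$ divisible by $P$, agent $i$ inserts an element $\gamma_t(i)$.

The idea is to merge partial sums in stages while they move up a tree. Before stage $\ell$, the data from each block of $2^\ell$ consecutive depths have been gathered at a common depth. The blocks are then paired. The deeper block of a pair advances one hop per round and catches up with the other, which advances one hop every two rounds. No partial sum stays long in one place, so the waiting is shared among many agents.

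\emph{Extended tree.} Take a breadth-first spanning tree rooted at agent $1$. Let $D$ be its depth, which is at most the diameter of $\mathcal G$, and let $J=\lfloor\log_2D\rfloor+1$. Fix a downward path of length $2^{J-1}\le D$ from the root, called the spine. Attach above the root a chain of virtual nodes with depths $-1,\dots,1-2^J$. The node of depth $-j$ is simulated by the spine agent of depth $\min\{j,2^J-j\}$. Adjacent nodes then belong to adjacent agents, each agent runs at most three nodes, and the top node belongs to a child of the root. For a node $q$, let $p_q$ be its depth and $\mathcal C_q$ the set consisting of $q$ and its children.

This structure is built once, in $O(N)$ rounds with $O(\log N)$ bits per agent. The agents flood from agent $1$ and report the largest depth upward. They then broadcast $D$ while marking the spine along a deepest branch \cite{Peleg}.

\emph{Labels.} A label is an integer triple $\omega=(\ell,c,b)$ with stage $0\le\ell<J$, block $0\le c<2^{J-\ell}$, and offset $0\le b\le2^{\ell+1}$. Its age and depth are
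\begin{align}
a(\omega)&=2^{\ell+1}+\ell-2+b,\label{eq:age}\\
p(\omega)&=2^\ell(c-1)+1-\begin{cases}b,&c\text{ odd},\\ \lfloor b/2\rfloor,&c\text{ even}.\end{cases}\label{eq:depth}
\end{align}
The successor of $\omega$ is $(\ell,c,b+1)$ if $b<2^{\ell+1}$. It is $(\ell+1,\lfloor c/2\rfloor,0)$ if $b=2^{\ell+1}$ and $\ell<J-1$. The two remaining labels are terminal. We write $\omega'\to\omega$ if $\omega$ is the successor of $\omega'$. A label is active in round $t$ if $P$ divides $t-1-a(\omega)$.

\emph{Queue.} In round $t$, node $q$ holds one entry $z_{q,t}(\omega)$ for each active label with $p(\omega)=p_q$. All entries are initially zero. New data enter through $z_{i,t+1}(0,p_i,0)=\gamma_t(i)$. Entries of positive age are updated by
\begin{equation}\label{eq:queue}
z_{q,t+1}(\omega)=\sum_{\omega'\to\omega}\ \sum_{q'\in\mathcal C_q:\ p_{q'}=p(\omega')}z_{q',t}(\omega').
\end{equation}
As in a consensus step, incoming values are added on arrival. Each agent also has one output entry. The root overwrites it with the sum of the terminal entries of the top node, and every other agent copies the output entry of its parent. The queue of an agent consists of its output entry and the entries of its nodes. Labels can be computed from the clock and the depth, so they are never transmitted.

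\subsection{Local Updates}
Time is divided into epochs $k=0,1,\dots$, each consisting of
\[
T_e=P\big(N+\lceil6D/P\rceil\big)\le7NP
\]
rounds. Let $\theta=1/\sqrt\kappa$ and $\rho=1-\theta/2$. For a parameter $r_{\min}\in[0,R]$, define
\begin{equation}\label{eq:param}
\begin{gathered}
r_k=\max\{\rho^{k/2}R,\ r_{\min}\},\qquad \Delta_k=\frac{mr_k}{6\sqrt N},\\
\delta_k=\min\{\bar\delta,\ \Delta_k/L_1\}.
\end{gathered}
\end{equation}
Let $M$ be the smallest power of two with $M\ge64\kappa N^{3/2}$. Algorithm~\ref{alg} runs the protocol over $\Z/M\Z$ and covers both the unconstrained and the constrained setting. The agents transmit only low-order digits of their measurements. Agent $i$ recovers the missing digits of its partial derivative from its previous estimate.

\begin{algorithm}[t]
\caption{Model-free OFO controller at agent $i$}\label{alg}
\begin{algorithmic}[1]
\STATE $x_0(i)=v_0(i)=u_0(i)$, $g_{-1}(i)=0$;
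\FOR{$k=0,1,\dots$}
\STATE $w_k(i)=(x_k(i)+\theta v_k(i))/(1+\theta)$;\label{ln:w}
\STATE choose $\sigma\in\{\pm1\}$ with $w_k(i)+\sigma\delta_k\in\U_i$;
\STATE apply $w_k(i)+\sigma\delta_k$ in round $kT_e+iP$, and $w_k(i)$ in the other rounds of the epoch;
\STATE in the rounds $t=kT_e+jP$, $j=0,\dots,N$, insert $\gamma_t(i)=\lfloor\varphi_t(i)/(\delta_k\Delta_k)\rfloor\bmod M$, and insert $0$ at the other multiples of $P$;
\STATE save the delivered sums $Z_{k,0}$ and $Z_{k,i}$ that belong to $j=0$ and $j=i$;
\STATE let $g_k(i)$ be the point nearest to $g_{k-1}(i)$ in the set $\frac{\sigma\Delta_k}{N}(Z_{k,i}-Z_{k,0}+M\Z)$;\label{ln:dec}
\STATE $v_{k+1}(i)=\mathrm{Proj}_{\U_i}[(1-\theta)v_k(i)+\theta w_k(i)-\frac\theta mg_k(i)]$;\label{ln:v}
\STATE $x_{k+1}(i)=(1-\theta)x_k(i)+\theta v_{k+1}(i)$;\label{ln:x}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Besides its queue, an agent keeps the two saved sums, a constant number of real scalars that are never transmitted, and $O(\log(NP))$ bits for the clock and the tree. We also use an \emph{unquantized variant}. It runs the protocol over $\R$, inserts $\varphi_t(i)$, and sets $g_k(i)=\sigma(Z_{k,i}-Z_{k,0})/(N\delta_k)$.

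\begin{remark}
The controller of \cite{Wang} uses neither indices nor a spanning tree. Ours uses both, and the tree must be rebuilt if one of its links fails. The root has no larger queue bound or computational task than the other agents.
\end{remark}

\section{Performance Guarantees}

\subsection{Closed-loop Convergence}
We first quantify the delay and the storage of the protocol.

\begin{lemma}\label{lem:track}
Let Assumption~\ref{as:graph} hold. For each $t$ divisible by $P$, the output entry of agent $i$ equals $\sum_j\gamma_t(j)$ in round $t+2^{J+1}+J-1+p_i<t+6D$. In every round, the queue of every agent has at most $12\lceil J/P\rceil+19$ entries.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:track}.
\end{proof}

Our main result bounds the error of the inputs that are actually applied, including the exploration.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:obj}--\ref{as:init} hold, and suppose that $|\nu_t|\le\delta_k\Delta_k/4$ during each epoch $k$. Then Algorithm~\ref{alg} satisfies $u_t\in\U$ and
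\begin{equation}\label{eq:main}
\norm{u_t-u^*}^2\le3\max\Big\{\Big(1-\frac1{2\sqrt\kappa}\Big)^{\lfloor t/T_e\rfloor}R^2,\ r_{\min}^2\Big\}
\end{equation}
for all $t\ge0$. Every queue and every message has at most $12\lceil J/P\rceil+19$ entries of $\lceil\log_2(64\kappa N^{3/2})\rceil$ bits each. Apart from the bit count, the same holds for the unquantized variant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

With exact measurements, we can take $r_{\min}=0$, and no error floor remains. The queue length then affects only the speed.

\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{as:obj}--\ref{as:init} hold, let the measurements be exact, and set $r_{\min}=0$. For every integer $\tau\ge31$, there is a period $P\le\max\{1,84J/\tau\}$ for which queues and messages have at most $\tau$ entries. For this period and every $\epsilon\in(0,R^2]$, we have $\norm{u_t-u^*}^2\le\epsilon$ whenever
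\begin{equation}\label{eq:time}
t\ge7NP\Big(1+2\sqrt\kappa\,\ln\frac{3R^2}{\epsilon}\Big).
\end{equation}
In particular, $\tau=12\lfloor\log_2D\rfloor+31$ allows $P=1$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{remark}
With step size $\eta$, the floor in \cite[Thm.~1]{Wang} is at least of order $\tau N^2\eta$, and the contraction per iteration is $1-O(\eta)$, for fixed $L_0$ and $m$. That bound therefore certifies accuracy $\epsilon$ only after order $\tau N^2\epsilon^{-1}\log(1/\epsilon)$ iterations. With $P=1$, the bound \eqref{eq:time} is linear in $N$, logarithmic in $1/\epsilon$, and independent of the graph. It also removes the floor from the constrained result \cite[Thm.~2]{Wang}.
\end{remark}

\begin{remark}
A positive $r_{\min}$ accommodates persistent errors $|\nu_t|\le\bar\nu$. If $\bar\delta=\infty$ and $r_{\min}^2=144N\kappa\bar\nu/m\le R^2$, then the error condition of Theorem~\ref{thm:main} holds, and the limiting squared error is at most $432N\kappa\bar\nu/m$.
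\end{remark}

\subsection{Necessary Queue Length}
We next ask whether another protocol could use less storage. A \emph{tracking protocol} has fixed initial states and deterministic updates
\begin{equation}\label{eq:general}
s_{i,t+1}=F_{i,t}\big((s_{j,t})_{j\in\mathcal N_i\cup\{i\}},\ \varphi_t(i)\big).
\end{equation}
The maps $F_{i,t}$ may be nonlinear and may depend on the whole graph. The protocol has a fixed set $\T$ of sampled rounds. For each $t\in\T$, a prescribed agent computes a readout from its state at a prescribed later time. We consider two specifications, each required for all data sequences in $[0,1]^N$ and all $t\in\T$.
\begin{itemize}
\item[(a)] The states lie in $\R^\tau$ and the maps $F_{i,t}$ are continuous. The readout equals $c_t^\top\varphi_t$ for a fixed vector $c_t$ with no zero entry.
\item[(b)] Each state takes at most $2^B$ values. If the reading agent is also given any $\psi$ with $|\psi-\mathbf 1^\top\varphi_t|\le1$ at the time of the readout, then the readout is within $1/8$ of $\mathbf 1^\top\varphi_t$.
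\end{itemize}
Specification (a) covers exact averaging. It also covers the consensus queue of \cite{Wang} once every agent receives a nonzero weight. Specification (b) only asks to refine a prior estimate by a constant factor.

\begin{theorem}\label{thm:lower}
Let $\mathcal G$ be a tree that contains a path of $n=2^K$ agents, $K\ge3$, each of degree at most two. Suppose that a tracking protocol samples $Q$ of the rounds $0,\dots,T-1$. Then, whatever its delay,
\[
\tau\ge\frac{(K-2)\,Q}{4(T+n)}\ \text{ under (a)},\quad B\ge\frac{(K-2)^2Q}{8(T+n)}\ \text{ under (b)}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

On a path of $N$ agents with sampling period $P$, letting $T\to\infty$ gives $\tau=\Omega(P^{-1}\log N)$ and $B=\Omega(P^{-1}\log^2N)$. Lemma~\ref{lem:track} attains both orders for $P\le\log_2N$. For (a), run the protocol over $\R$. For (b), insert $\lfloor8N\varphi_t(i)\rfloor$ modulo $19N$. The sum of these integers, divided by $8N$, is within $1/8$ of $\mathbf 1^\top\varphi_t$. The sum is therefore within $9N$ of $8N\psi$ and is determined by its residue.

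Theorem~\ref{thm:lower} also limits closed-loop performance. Call a controller \emph{tracking-based} if it runs a protocol of type (a) with $c_t=\mathbf 1/N$, and each $u_t$ is a deterministic function of the values $\obj(u_{t'})$ with $t'\in\T$, $t'<t$. We place no restriction on the resources used to evaluate this function. With exact measurements, the unquantized variant of Algorithm~\ref{alg} is tracking-based.

\begin{corollary}\label{cor:tight}
Let $\mathcal G$ be a path with $N\ge8$ agents, let $\U=\R^N$, and let the measurements be exact. Suppose that a tracking-based controller with $\tau$ registers per agent guarantees $\norm{u_T-u^*}^2\le\epsilon<R^2$ for all problems satisfying Assumptions~\ref{as:obj} and~\ref{as:init} with given $m$, $L_1$, $R$, and $u_0$. Then
\[
T\ge N\max\Big\{1,\ \frac{\lfloor\log_2N\rfloor-2}{8\tau}\Big\}.
\]
Hence, for fixed $\kappa$, fixed $\epsilon/R^2\in(0,1)$, and all $\tau\ge31$, the optimal number of rounds in this class is $\Theta(N(1+\tau^{-1}\log N))$.
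\end{corollary}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

\begin{remark}
Corollary~\ref{cor:tight} does not cover controllers that avoid forming network-wide sums of simultaneous measurements. It also leaves aside the dependence on $\kappa$ and $\epsilon$. For comparison, deterministic centralized methods need $\Omega(N\sqrt\kappa)$ values to reach a small relative objective gap when $N$ is large, $\kappa\le(N/\log(eN))^{2/3}$, and queries and outputs are confined to a ball whose concentric half contains the minimizer \cite[Cor.~3.9]{Wu}.
\end{remark}

\section{Application in Distributed Voltage Control}
We evaluate our bounds for the direct current grid model used in \cite{Wang}. The numbers below come from the formulas and involve no simulation. With unit shunt conductances and line conductance Laplacian $\mathcal L$, the measured steady-state voltages are
\[
V_{\rm m}=H(I_c+I^*-\Delta I)+d,\qquad H=(I+\mathcal L)^{-1}.
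\]
Here $u=I_c$ is the controllable current injection, $I^*$ is the nominal injection, and $\Delta I$ is an unknown load change. Bus $i$ has the cost $\frac12I_c(i)^2+\frac12(V_{\rm m}(i)-V_{\rm ref}(i))^2$.

Each local Hessian has rank at most two, so for $N\ge3$ no local objective is strongly convex. The global Hessian is $(I+H^2)/N$ with $0\prec H\preceq I$. Assumption~\ref{as:obj} therefore holds with $m=1/N$ and $\kappa=2$ for every topology and all line resistances. Each epoch multiplies the bound \eqref{eq:main} with $r_{\min}=0$ by less than $0.65$.

Consider a feeder of $N=1024$ buses in a line, with bus $1$ at one end. Then $D=1023$, $J=10$, and each entry has $22$ bits. The choice $P=1$ uses at most $139$ entries and $7162$ rounds per epoch. The choice $P=16$ uses at most $31$ entries and $22528$ rounds per epoch. In comparison, the table of \cite{Tang} has $1024$ columns. With Metropolis edge weights $1/3$, the consensus queue of \cite{Wang} needs about $3N^2/\pi^2\approx3\cdot10^5$ entries to damp its slowest mode by a factor $e$. On small networks, our constants outweigh the saving in storage.

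\section{Conclusion}
We developed a distributed model-free OFO controller for smooth, strongly convex global objectives on fixed synchronous networks. With exact measurements, it converges to the optimum with a constant queue and attains the accelerated centralized rate with a logarithmic queue. On paths, its dependence on the network size and the queue length is optimal among tracking-based controllers. It remains open whether other controllers can attain the centralized rate with constant storage, and whether logarithmic storage suffices under packet losses or changing graphs.

\appendices

\section{Proof of a Supporting Lemma}
We start with the usual Lyapunov estimate for an accelerated step, extended to inexact gradients. Define
\[
E_k=\obj(x_k)-\obj(u^*)+\tfrac m2\norm{v_k-u^*}^2 .
\]
The points $x_k,v_k,w_k$ lie in $\U$, since they arise from projections and convex combinations. Strong convexity and optimality of $u^*$ give $\obj(x_k)-\obj(u^*)\ge\frac m2\norm{x_k-u^*}^2$. Hence
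\begin{equation}\label{eq:dist}
\norm{x_k-u^*},\ \norm{v_k-u^*},\ \norm{w_k-u^*}\le\sqrt{2E_k/m}.
\end{equation}

\begin{lemma}\label{lem:step}
If $E_k\le mr_k^2$ and $\norm{g_k-\nabla\obj(w_k)}\le mr_k/3$, then $E_{k+1}\le\rho\,mr_k^2$.
\end{lemma}
\begin{proof}
We drop the index $k$ and mark the index $k+1$ by $+$. Put $G=\nabla\obj(w)$, $\zeta=g-G$, and $\bar v=(1-\theta)v+\theta w$. Lines~\ref{ln:w} and~\ref{ln:x} give $x^+-w=\theta(v^+-\bar v)$. By smoothness, $L_1\theta^2=m$, and convexity,
\begin{align}
\obj(x^+)&\le\obj(w)+\ip{G}{x^+-w}+\tfrac m2\norm{v^+-\bar v}^2\notag\\
&\le(1-\theta)\obj(x)+\theta\big[\obj(w)+\ip{G}{u^*-w}\big]\notag\\
&\quad+\theta\ip{g-\zeta}{v^+-u^*}+\tfrac m2\norm{v^+-\bar v}^2.\label{eq:s1}
\end{align}
The bracket is at most $\obj(u^*)-\frac m2\norm{w-u^*}^2$. Since $\U$ is a product, line~\ref{ln:v} projects $\bar v-\frac\theta mg$ onto $\U$. Therefore
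\begin{align*}
\theta\ip{g}{v^+-u^*}&\le m\ip{\bar v-v^+}{v^+-u^*}\\
&=\tfrac m2\big(\norm{\bar v-u^*}^2-\norm{v^+-u^*}^2\\
&\qquad\ -\norm{v^+-\bar v}^2\big).
\end{align*}
Moreover, $\norm{\bar v-u^*}^2\le(1-\theta)\norm{v-u^*}^2+\theta\norm{w-u^*}^2$. Substituting these three bounds into \eqref{eq:s1} yields
\[
E^+\le(1-\theta)E+\theta\norm{\zeta}\norm{v^+-u^*}.
\]
Write $E^+=mr^2s^2$ with $s\ge0$. By \eqref{eq:dist} and $\sqrt2/3<1/2$, we get $s^2\le1-\theta+\theta s/2$. For $s>1$, the right-hand side would be smaller than $s$, a contradiction. Thus $s\le1$ and $s^2\le1-\theta/2=\rho$.
\end{proof}

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
\emph{Correctness.} By \eqref{eq:age}, passing to the successor raises the age by one, and the age determines $(\ell,b)$. Within a stage, the depth falls by zero or one at each step. Between stages it is unchanged, because for both parities of $c$,
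\[
p(\ell,c,2^{\ell+1})=2^{\ell+1}(\lfloor c/2\rfloor-1)+1 .
\]
The terminal labels are exactly those of age $A=2^{J+1}+J-3$. They have depth $1-2^J$, so no label lies above the top node. The labels of age zero are $(0,c,0)$, and they have depth $c$.

Consequently, \eqref{eq:queue} adds each nonterminal entry to exactly one entry of the next round. That entry carries the successor label and sits at the same node or at its parent. By induction on $a\le A$, the entries of age $a$ in round $t+1+a$ sum to $\sum_j\gamma_t(j)$ whenever $P$ divides $t$. For $a=A$, all of them are at the top node. The root thus holds the sum in round $t+A+2$, and agent $i$ holds it $p_i$ rounds later. Since $2^{J+1}\le4D$ and $J,p_i\le D$, the delay is less than $6D$.

\emph{Storage.} Fix a round $t$ and a node of depth $p$. We count the labels with $p(\omega)=p$ and $a(\omega)\equiv t-1\pmod P$.

The stages with $2^\ell<P$ have ages at most $2P+\log_2P-3<3P$. At most three of these ages lie in the required residue class. For a given age, \eqref{eq:depth} allows at most one odd and one even $c$. These stages contribute at most six labels.

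If $2^\ell\ge P$, then $P$ divides $2^\ell$, so $a(\omega)\equiv\ell-2+b\pmod P$. We distinguish three types of labels.
\begin{itemize}
\item If $c$ is odd, then $b\equiv1-p\pmod{2^{\ell+1}}$. This leaves at most two offsets in $[0,2^{\ell+1}]$, each of which determines $c$. Both satisfy $b\equiv1-p\pmod P$.
\item If $c$ and $b$ are even, then $b/2\equiv2^\ell+1-p\pmod{2^{\ell+1}}$ and $0\le b/2\le2^\ell$. This leaves at most one label, and $b\equiv2(1-p)\pmod P$.
\item If $c$ is even and $b$ is odd, the same argument leaves at most one label, and $b\equiv2(1-p)+1\pmod P$.
\end{itemize}
For each type, $b\bmod P$ depends only on $p$. The condition on the age then fixes $\ell\bmod P$, so each type occurs in at most $\lceil J/P\rceil$ stages. A node therefore holds at most $4\lceil J/P\rceil+6$ entries. An agent has at most three nodes and one output entry, which gives the claim. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
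An agent transmits only entries of its queue, so the size bounds follow from Lemma~\ref{lem:track} and the choice of $M$. Since $T_e\ge NP+6D$, all sums of an epoch arrive before it ends. Feasibility follows from $w_k\in\U$ and the choice of $\sigma$.

We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
E_k\le mr_k^2,\qquad|g_k(i)-\partial_i\obj(w_k)|\le2\Delta_k\quad\forall i .
\end{equation}
For $k=0$, the first inequality is Assumption~\ref{as:init}. For $k\ge1$, the induction hypothesis gives $\norm{g_{k-1}-\nabla\obj(w_{k-1})}\le2\sqrt N\Delta_{k-1}=mr_{k-1}/3$. Lemma~\ref{lem:step} then yields $E_k\le\rho mr_{k-1}^2\le mr_k^2$.

For the second inequality, let $t_j=kT_e+jP$ and define
\[
\hat g=\frac{\sigma\Delta_k}{N}\sum_{j=1}^N\Big(\Big\lfloor\frac{\varphi_{t_i}(j)}{\delta_k\Delta_k}\Big\rfloor-\Big\lfloor\frac{\varphi_{t_0}(j)}{\delta_k\Delta_k}\Big\rfloor\Big).
\]
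Rounding changes each summand by less than one and thus contributes at most $\Delta_k$ to the error of $\hat g$. The measurement errors contribute $|\nu_{t_i}-\nu_{t_0}|/\delta_k\le\Delta_k/2$. By \eqref{eq:fd}, the finite difference contributes at most $L_1\delta_k/2\le\Delta_k/2$. Hence $|\hat g-\partial_i\obj(w_k)|\le2\Delta_k$, and it suffices to show that $g_k(i)=\hat g$.

By Lemma~\ref{lem:track}, $\hat g$ belongs to the set in line~\ref{ln:dec}. The spacing of this set is
\[
M\Delta_k/N\ge\tfrac{32}{3}L_1r_k>10L_1r_k .
\]
For $k=0$, we have $|\hat g-g_{-1}(i)|\le2\Delta_0+L_1R<5L_1r_0$. For $k\ge1$, the bound $\rho\ge1/2$ gives $r_{k-1}\le\sqrt2\,r_k$. Together with \eqref{eq:dist}, this implies
\begin{align*}
|\hat g-g_{k-1}(i)|&\le2\Delta_k+2\Delta_{k-1}+L_1\norm{w_k-w_{k-1}}\\
&\le\Big(\frac{1+\sqrt2}{3}+2+\sqrt2\Big)L_1r_k<5L_1r_k .
\end{align*}
In both cases, $\hat g$ is the unique nearest point. This proves \eqref{eq:ind}. The unquantized variant has no rounding error and needs no decoding, so it satisfies \eqref{eq:ind} as well.

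Finally, during epoch $k$,
\[
\norm{u_t-u^*}\le\norm{w_k-u^*}+\delta_k\le(\sqrt2+\tfrac16)r_k\le\sqrt3\,r_k,
\]
which is \eqref{eq:main}. \qed

\section{Proof of Corollary~\ref{cor:rate}}\label{app:rate}
Let $\tau'=\lfloor(\tau-19)/12\rfloor\ge1$, and let $P\ge1$ be the smallest power of two with $P\ge J/\tau'$. Then $12\lceil J/P\rceil+19\le\tau$. Since $\tau\le12\tau'+30\le42\tau'$, we have $P\le\max\{1,2J/\tau'\}\le\max\{1,84J/\tau\}$. For $\tau=12J+19$, this choice gives $P=1$. Because $T_e\le7NP$, condition \eqref{eq:time} implies $\lfloor t/T_e\rfloor\ge2\sqrt\kappa\ln(3R^2/\epsilon)$. The claim now follows from \eqref{eq:main} and $1-x\le e^{-x}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We call the given path the chain and restrict $\T$ to $\{0,\dots,T-1\}$.

\emph{Step 1: causality.} By \eqref{eq:general}, the datum $\varphi_t(i)$ can affect $s_{j,\bar t}$ only if the distance between $i$ and $j$ is less than $\bar t-t$. Every agent is at distance at least $n/2$ from some end of the chain. Changing the datum of that end from $0$ to $1$, with all other data zero, must change the readout. Under (b), take $\psi=0$ to see this. The readout for round $t$ therefore occurs after round $t+n/2$.

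Fix an observation time $\bar t$ and consider data that vanish from round $\bar t$ on. For every $t\in\T$ with $0<\bar t-t\le n/2$, the readout is then determined by the network state at time $\bar t$, together with $\psi$ under (b).

\emph{Step 2: test data.} For each level $\ell=1,\dots,K-2$, let
\[
\T_\ell=\{t\in\T:\ 2^{\ell-1}<\bar t-t\le2^\ell\}.
\]
Divide the chain into $n_\ell=2^{K-\ell-1}$ consecutive segments of $2^{\ell+1}$ agents. Segments of different levels are nested or disjoint. For $t\in\T_\ell$ and a segment $I$ of level $\ell$, let the datum of the $2^\ell$-th agent of $I$ in round $t$ be a variable $\xi_{t,I}$. All other data are zero. The variables range over $[0,1]$ under (a) and over $\{0,1/n_\ell,\dots,1-1/n_\ell\}$ under (b). Their number is $\chi=\sum_\ell|\T_\ell|n_\ell$.

At time $\bar t$, the variable $\xi_{t,I}$ affects only states within distance $2^\ell-1$ of its agent. By the degree condition, all these states belong to $I$.

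\emph{Step 3: splicing.} Fix a network state $S$ at time $\bar t$, a level $\ell$, and the values of all variables of higher levels. Let $\Xi$ be the set of assignments that have these values and produce $S$, and suppose that $\Xi\ne\emptyset$.

For each segment $I$ of level $\ell$, choose any $\xi^I\in\Xi$. Form an assignment $\xi$ that keeps the fixed values and copies from $\xi^I$ all variables of level at most $\ell$ whose segments lie in $I$. The states in $I$ depend only on the fixed and the copied variables. They are thus the same under $\xi$ as under $\xi^I$, and so agree with $S$. States outside the chain depend on no variable. Hence $\xi\in\Xi$.

For $t\in\T_\ell$, put $A_{t,I}=\{\xi_{t,I}:\xi\in\Xi\}$. We have shown that every element of $\prod_IA_{t,I}$ occurs as the data of round $t$ in some member of $\Xi$. By Step~1, all members of $\Xi$ give the same readout for round $t$, for any given $\psi$.

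\emph{Step 4: specification (a).} If some $A_{t,I}$ had two elements, two members of $\Xi$ would have vectors $\varphi_t$ that differ in exactly one entry. Their values of $c_t^\top\varphi_t$ would differ, a contradiction. Descending through the levels, we conclude that $S$ determines all variables. The states of the chain thus define a continuous injection from $[0,1]^\chi$ to $\R^{n\tau}$. By invariance of domain,
\begin{equation}\label{eq:la}
n\tau\ge\sum_\ell|\T_\ell|\,n_\ell .
\end{equation}

\emph{Step 5: specification (b).} Suppose that the sums $\mathbf 1^\top\varphi_t$ of two members of $\Xi$ differ by at most $2$. Their midpoint is an admissible $\psi$ for both, so the sums differ by at most $1/4$.

Now move through $\prod_IA_{t,I}$ from the vector of minima to the vector of maxima, one coordinate at a time. Each move raises the sum by less than $1$. If the total increase was at most $1/4$ before a move, it is less than $2$ afterward, and hence again at most $1/4$. Therefore
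\[
\sum_I\frac{|A_{t,I}|-1}{n_\ell}\le\sum_I(\max A_{t,I}-\min A_{t,I})\le\frac14 .
\]
The inequality of arithmetic and geometric means gives $\prod_I|A_{t,I}|\le(5/4)^{n_\ell}$. Descending through the levels, at most $(5/4)^\chi$ assignments produce any given $S$. There are $\prod_\ell n_\ell^{|\T_\ell|n_\ell}$ assignments and at most $2^{nB}$ states of the chain. Since $\log_2(5/4)<1/2$,
\begin{equation}\label{eq:lb}
nB\ge\sum_\ell|\T_\ell|\,n_\ell\,(K-\ell-\tfrac32).
\end{equation}

\emph{Step 6: summation over time.} Sum \eqref{eq:la} or \eqref{eq:lb} over $\bar t=1,\dots,T+n$. Each sampled round belongs to $\T_\ell$ for exactly $2^{\ell-1}$ values of $\bar t$, and $2^{\ell-1}n_\ell=n/4$. Under (a), we obtain $(T+n)n\tau\ge Q(K-2)n/4$. Under (b), the identity $\sum_{\ell=1}^{K-2}(K-\ell-\frac32)=(K-2)^2/2$ gives $(T+n)nB\ge Q(K-2)^2n/8$. \qed

\section{Proof of Corollary~\ref{cor:tight}}\label{app:tight}
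After a translation, $u_0=0$. Let all local objectives equal $\frac m2\norm u^2-m\ip{\alpha}{u}$ with $\norm\alpha\le R$. Such problems arise when every output equals this function and $\Phi_i(u(i),y(i))=y(i)$. They satisfy Assumptions~\ref{as:obj} and~\ref{as:init}, and $u^*=\alpha$.

Suppose that $Q<N$ rounds are sampled before round $T$. Run the controller with $\alpha=0$, and then choose a vector $\alpha'$ of norm $R$ orthogonal to all $Q$ sampled inputs. By induction over the sampled rounds, the problems with $\alpha=\pm\alpha'$ produce the same sampled inputs and values, and hence the same $u_T$. This point is at distance at least $R$ from $\alpha'$ or from $-\alpha'$, which contradicts $\epsilon<R^2$.

Thus $T\ge Q\ge N$. Apply Theorem~\ref{thm:lower} with $K=\lfloor\log_2N\rfloor$. Since $n\le N\le T$, it gives $8\tau T\ge(K-2)N$. The matching upper bound is Corollary~\ref{cor:rate}, whose proof also applies to the unquantized variant. \qed

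\end{document}
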